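# Correlation Based Multiuser Detection Beyond the Square-Root Limit in Pre-Equalized Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pre-equalized random access, a base station observes a noisy sum of $M$ out of $K$ binary codes of length $L$. A correlation based multiuser detector (CMUD) holds one fixed decoder sequence per code. It accepts the codes whose correlations pass a threshold, subtracts them and repeats, without ever revising a decision. Coherence conditions guarantee the detection of all active sets only for $M=O(\sqrt L)$. We determine what the detector can guarantee when the codes and decoders are chosen optimally. At any fixed load $K/L\ge44$ there are three regimes. A test on the magnitude of the correlation resolves $\Theta(L^{1/2})$ users, however the decoder is designed. A test on the signed correlation resolves $\Theta(L^{2/3})$ users with a matched filter or MMSE-type decoder, and $\Theta(L)$ users with a freely designed decoder. For matched filter and MMSE-type decoders we find the exact order at every polynomial load, namely $\max\{L^{1/2},\min\{L^{2/3},L^2/K\}\}$. Designed decoders exceed this limit by a power of $L$ whenever $K\le L^{10/9-\varepsilon}$. The constructions use BPSK codes and tolerate the infinite-variance noise caused by imperfect pre-equalization, with at most a polylogarithmic loss.

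## I. Introduction

Identifying the active users of a random access channel is a sparse recovery problem [2], [3]. Hyder [1] studied it for WiMAX bandwidth requests. In his scheme each terminal inverts an estimate of its channel, so that all codes arrive with approximately the same positive amplitude. He proposed an inexpensive detector, CMUD, gave a coherence condition for its success, and optimized the decoder sequences for that condition. In his simulations decoder design raised the number of detectable users from 3 to 10, while sparse recovery reached about 50. Two questions follow. How many users can a detector of this kind resolve? How much can decoder design contribute?

The usual guarantees that cover every active set rest on coherence [1], [3]–[5], and the Welch bound [6] confines them to $M=O(\sqrt L)$. For random Fourier codes, Rauhut [7] showed that greedy correlation does fail on some supports far below the linear scale. Iterative thresholding [8] and message passing on sparse graphs [9] do much better, but they revise their estimates or combine several tests nonlinearly. Uniquely decodable codes for the adder channel [10] separate all active sets, but exist only at loads $K/L=O(\log L)$.

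The exponent $2/3$ has appeared in two neighbouring problems. It governs how small the largest *positive* correlation of an overloaded code can be [11], [12]. It is also the order of the explicit restricted isometries of Kümmerle and Mixon [13]. Neither property implies that CMUD succeeds. Codes with no positive correlations may cancel one another. Random BPSK codes are excellent restricted isometries, yet $O(\sqrt L)$ suitably chosen users cause a false alarm at a matched filter.

Pre-equalization makes the two signs of interference unequal. Positive interference causes a false alarm, which is permanent. Negative interference only postpones a detection until the interferer has been subtracted. Our contributions build on this observation.

1. We show that the magnitude test of [1] cannot resolve more than $2\sqrt L$ users, for any code and decoder with $K\ge4L$.
2. We show that negative correlations cost almost nothing under a signed test. A code whose positive correlations are at most $\epsilon$, and whose negative correlations are polylogarithmically small, has a subcode of constant density on which the matched filter resolves order $1/\epsilon$ users.
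3. We prove a matching converse for all real codes. This determines the order of the capacity of matched filter and MMSE-type decoders at every polynomial load $K/L\ge44$.
4. We construct decoders that exceed this capacity. They resolve $L/(K/L)^3$ users, up to a power of $\log(K/L)$.

**Notations:** $\mathbf C_j$ is the $j$-th column of $\mathbf C$. The cardinality and indicator vector of a set $\mathcal S$ are $\#\mathcal S$ and $\mathbf 1_{\mathcal S}$. The indicator of a statement $P$ is $[P]$, and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. For $q$ a power of two, $\psi(x)=(-1)^{\mathrm{Tr}\,x}$ is the canonical additive character of $\mathbb F_q$.

## II. Data Model and Problem Statement

### A. General System Model and Pre-Equalization

The code matrix $\mathbf C$ has $K$ columns and at most $L$ rows, one for each subcarrier in use. It is a *BPSK code* if its entries are $\pm1$. The *load* is $\rho=K/L$. When the codes in $\mathcal S$ are active, the signal on subcarrier $l$ in the model of [1] is

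$$\sum_{k\in\mathcal S}\mathbf C_{l,k}(1-\lambda_{l,k})+\vartheta_l .$$

Here $\vartheta_l$ is white complex Gaussian noise. The pre-equalization errors $\lambda_{l,k}$ are independent ratios of complex Gaussian variables. Their common density has the form $g^2\pi^{-1}(|\lambda-\lambda_0|^2+g^2)^{-2}$, so that $\Pr(|\lambda-\lambda_0|>t)=g^2/(t^2+g^2)$.

We take real parts and divide by $1-\mathrm{Re}\,\lambda_0$, which is assumed known and nonzero. This gives

$$\mathbf y=\sum_{k\in\mathcal S}\mathbf C_k+\mathbf w,\qquad w_l=\sum_{k\in\mathcal S}\mathbf C_{l,k}\,\xi_{l,k}+\zeta_l. \tag{1}$$

All the $\xi_{l,k}$ and $\zeta_l$ are independent, and $\zeta_l\sim\mathcal N(0,\sigma_0^2)$. Each $\xi_{l,k}$ is symmetric, with $\Pr(|\xi_{l,k}|>t)\le\sigma^2/t^2$. The parameters $\sigma,\sigma_0$ are fixed.

### B. The Detector

A *decoder* is a real matrix $\mathbf D$ of the same size as $\mathbf C$, with $\mathbf D_\ell^\top\mathbf C_\ell=1$ for all $\ell$.

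> **Table I: CMUD with the signed test**
>
> Set $\mathbb T=\emptyset$ and $\mathbf z=\mathbf y$. Repeat at most $M$ times:
>
> 1. Form $\mathbb I=\{\ell:\mathbf D_\ell^\top\mathbf z>\kappa\}$. Stop if $\mathbb I=\emptyset$.
> 2. Replace $\mathbb T$ by $\mathbb T\cup\mathbb I$, and $\mathbf z$ by $\mathbf z-\sum_{\ell\in\mathbb I}\mathbf C_\ell$.
>
> Output $\mathbb T$.

The *magnitude test* of [1] uses $|\mathbf D_\ell^\top\mathbf z|>\kappa$ in Step 1. The two tests have the same cost. As in [1], the threshold does not exceed the response to an isolated user, that is, $\kappa\le1$. In our upper bounds it may otherwise depend on the round and on the data. Our constructions use $\kappa=1/2$.

We call a decoder *of matched type* if, for some positive semidefinite $\mathbf R$,

$$\mathbf D_\ell=\frac{\mathbf R\mathbf C_\ell}{\mathbf C_\ell^\top\mathbf R\mathbf C_\ell}\qquad\text{for all }\ell. \tag{2}$$

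This class contains the matched filter and the MMSE decoder (Decoder-II) of [1].

### C. Formal Problem Statement

The pair $(\mathbf C,\mathbf D)$ *resolves $M$ users* if, with $\mathbf w=0$ and some threshold rule, the output equals $\mathcal S$ for every $\mathcal S$ with $\#\mathcal S\le M$. We seek the largest $M\le K$ that can be resolved with a BPSK code in three settings:

- $M_{\rm mag}$: magnitude test, any decoder;
- $M_{\rm mf}$: signed test, decoder of matched type;
- $M_{\rm des}$: signed test, any decoder.

## III. Performance Analysis

### A. Main Result

Define

$$\Phi(L,K)=\max\big\{L^{1/2},\ \min\{L^{2/3},\,L^2/K\}\big\}.$$

**Theorem 1.** *For every $r>1$ there is $c>0$ such that, for all sufficiently large $L$ and all $44L\le K\le L^r$:*

$$\text{(a)}\qquad c\sqrt L\le M_{\rm mag}\le2\sqrt L,$$

$$\text{(b)}\qquad c\,\Phi(L,K)\le M_{\rm mf}\le144\,\Phi(L,K),$$

$$\text{(c)}\qquad M_{\rm des}\ge\left\lfloor\frac{cL}{\rho^3\log^{24}\rho}\right\rfloor .$$

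*The upper bounds hold for all real codes, with arbitrary powers. The lower bounds in (a) and (b) are attained by the plain matched filter.*

At fixed load, (c) and the trivial bound $M\le K$ give $M_{\rm des}=\Theta(L)$. Table II lists the resulting exponents of $L$.

**Table II: Exponent of the number of resolvable users**

| Number of codes | $M_{\rm mag}$ | $M_{\rm mf}$ | $M_{\rm des}$ |
|---|---|---|---|
| $K=\rho L$, fixed $\rho\ge44$ | $1/2$ | $2/3$ | $1$ |
| $K=L^r$, $1<r\le10/9$ | $1/2$ | $2/3$ | $\ge4-3r$ |
| $K=L^r$, $10/9\le r\le4/3$ | $1/2$ | $2/3$ | $\ge2/3$ |
| $K=L^r$, $4/3\le r\le3/2$ | $1/2$ | $2-r$ | $\ge2-r$ |
| $K=L^r$, $r\ge3/2$ | $1/2$ | $1/2$ | $\ge1/2$ |

The upper bounds are proved in Section III-C. The lower bounds are proved in Sections IV and V.

### B. A Sufficient Condition and the Effect of Noise

Put $\mathbf A=\mathbf D^\top\mathbf C$ and $a_\ell(\mathcal S)=\sum_{j\in\mathcal S}\mathbf A_{\ell,j}$. We say that $(\mathbf C,\mathbf D)$ resolves $M$ users *with margin* if, whenever $1\le\#\mathcal S\le M$,

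$$a_\ell(\mathcal S)\le\tfrac14\ \text{ for every }\ell\notin\mathcal S,\qquad a_\ell(\mathcal S)\ge\tfrac34\ \text{ for some }\ell\in\mathcal S. \tag{3}$$

**Lemma 1.** *Suppose that (3) holds and $\|\mathbf D^\top\mathbf w\|_\infty<1/4$. Then the signed test with $\kappa=1/2$ outputs $\mathcal S$ whenever $\#\mathcal S\le M$.*

**Proof:** Assume that only active codes have been accepted so far, and let $\mathcal S'=\mathcal S\setminus\mathbb T$. The statistic of code $\ell$ is $a_\ell(\mathcal S')+\mathbf D_\ell^\top\mathbf w$. It is below $1/2$ for all $\ell\notin\mathcal S'$. If $\mathcal S'\ne\emptyset$, it is above $1/2$ for some $\ell\in\mathcal S'$. Hence each round accepts only members of $\mathcal S'$, and accepts at least one until none is left. ∎

The errors in (1) have infinite variance, so we control them by truncation.

**Lemma 2.** *Let $\mathbf C$ be a BPSK code with $K\le L^r$, and let $\Gamma,M\ge1$. Suppose that $\|\mathbf D_\ell\|_\infty\le\Gamma/L$ and $\|\mathbf D_\ell\|_2^2\le\Gamma/L$ for all $\ell$. Then, uniformly over $\#\mathcal S\le M$,*

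$$\Pr\big(\|\mathbf D^\top\mathbf w\|_\infty\ge\tfrac14\big)=O\big(\Gamma^2ML^{-1}\log^4L\big).$$

*The implied constant depends only on $r,\sigma,\sigma_0$.*

**Proof:** See Appendix A. ∎

All our constructions satisfy (3). Those for part (b) have $\Gamma=4$, and those for part (c) have $\Gamma^2M=O(L)$. Lemmas 1 and 2 therefore give the following.

**Corollary 1.** *On the noisy channel (1), the error probability tends to zero uniformly over all active sets of size at most $c\,\Phi(L,K)$ for the codes in (b). The same holds for the codes in (c), over all active sets of size at most $cL/(\rho^3\log^{24}\rho\,\log^5L)$.*

### C. Necessary Conditions

A false alarm in the first round is never removed. Hence, if $(\mathbf C,\mathbf D)$ resolves $M$ users, then $a_\ell(\mathcal S)\le1$ whenever $\ell\notin\mathcal S$ and $\#\mathcal S\le M$. In particular, fewer than $M$ off-diagonal entries of any row of $\mathbf A$ exceed $1/M$. Taking these entries as $\mathcal S$ gives

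$$\sum_{j\ne\ell}\mathbf A_{\ell,j}\,[\mathbf A_{\ell,j}>1/M]\le1. \tag{4}$$

**Lemma 3.** *If $K\ge4L$ and the magnitude test resolves $M$ users, then $M\le2\sqrt L$.*

**Proof:** For this test, (4) also holds with $-\mathbf A$ in place of $\mathbf A$. Every row of $\mathbf A$ therefore has squared norm at most $3+K/M^2$. Since $\mathbf A$ has rank at most $L$,

$$K^2=(\mathrm{Tr}\,\mathbf A)^2\le L\|\mathbf A\|_F^2\le LK(3+K/M^2).$$

Thus $L/M^2\ge1-3L/K\ge1/4$. ∎

This is the standard rank argument [6], [14]. Under the signed test the negative entries are not constrained directly, and they must be bounded through positive semidefiniteness.

**Lemma 4.** *Let $K\ge44L$, and suppose that the signed test with a decoder of matched type resolves $M$ users. Then*

$$M\le(6L)^{2/3}\qquad\text{and}\qquad M\le\max\{\sqrt{20L},\,144L^2/K\}.$$

**Proof:** See Appendix B. ∎

The two estimates adapt arguments for spherical codes, due to Balla [12] and to Sidelnikov and Levenshtein [11], [15] respectively, to the weaker hypothesis (4). Lemmas 3 and 4 prove the upper bounds of Theorem 1.

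## IV. Code Design for the Matched Filter

### A. Removing the Sets That Stall

Small positive correlations prevent false alarms. The detector can still stall on a set in which every member is masked by the others. The next lemma removes all such sets at once, at the cost of a constant factor in the number of codes.

**Lemma 5.** *Let $n$ be sufficiently large, $\epsilon>0$ and $0<\mu\le1/(400\log^2n)$. Let $\mathbf g_1,\dots,\mathbf g_n$ be unit vectors with $-\mu\le\mathbf g_i^\top\mathbf g_j\le\epsilon$ for $i\ne j$. Then there is an index set $\Omega$ with $\#\Omega\ge2^{-19}n$ and the following property. For every $\mathcal S\subseteq\Omega$ with $1\le\#\mathcal S\le1/(600\epsilon)$, more than half of the $i\in\mathcal S$ satisfy*

$$\sum_{j\in\mathcal S}\mathbf g_i^\top\mathbf g_j\ge\tfrac34 .$$

**Proof:** See Appendix C. ∎

The proof first shows that $s$ users can mask only $O(s)$ codes. It then shows that the masked codes lie in one of a small number of small sets, and that a random subcode meets all these sets sparsely. This use of containers followed by random sampling comes from extremal combinatorics [16], [17].

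On the subcode $\Omega$, the matched filter satisfies (3) for $M\le1/(600\epsilon)$. Each round removes more than half of the remaining users, so $1+\log_2M$ rounds suffice.

### B. BPSK Codes with Small Positive Correlations

For $b=1$, the following code is the classical two-weight code of the elliptic quadric [18]. For larger $b$ we keep only the coordinates that lie in an additive subgroup.

**Lemma 6.** *Let $q\ge2$ and $1\le b\le q$ be powers of two. There are $q^4/b$ BPSK sequences of length $L_0=(q^3-q^2)/b+q$ whose pairwise normalized correlations lie in $[-2/(q-1),\,q/L_0]$.*

**Proof:** On $V=\mathbb F_q^2\times\mathbb F_{q^2}$, consider the quadratic form $Q(x_1,x_2,z)=x_1x_2+z^{q+1}$. Its polar form $B(x,a)=Q(x+a)+Q(x)+Q(a)$ is nondegenerate.

Let $t\in\mathbb F_q^*$. The sum of $\psi(tx_1x_2)$ over $x_1,x_2$ is $q$. The norm $z^{q+1}$ takes each nonzero value $q+1$ times, so the sum of $\psi(tz^{q+1})$ over $z$ is $-q$. Completing the square gives

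$$\sum_{x\in V}\psi\big(tQ(x)+B(x,a)\big)=-q^2\psi\big(Q(a)/t\big).$$

For $t=0$ the left side is $q^4[a=0]$. Averaging over $t\in\mathbb F_q$, we get

$$\sum_{Q(x)=0}\psi(B(x,a))=q^3[a=0]-q^2[Q(a)=0]+q. \tag{5}$$

Let $H$ be an additive subgroup of order $b$ of the line $\{(0,0,t):t\in\mathbb F_q\}$. Index the subcarriers by

$$X=\{x\in V:\ Q(x)=0,\ \psi(B(x,h))=1\text{ for all }h\in H\}.$$

To the coset $a+H$, assign the sequence $(\psi(B(x,a)))_{x\in X}$. The inner product of two sequences whose cosets differ by $a+H$ is the average of (5) over that coset, namely

$$\frac{q^3}{b}[a\in H]-\frac{q^2}{b}\nu(a)+q,\qquad \nu(a)=\#\{h\in H:Q(a+h)=0\}.$$

Now $Q(a+(0,0,t))$ is a monic quadratic in $t\in\mathbb F_q$, so $\nu(a)\le2$. Also $\nu(0)=1$, which gives $\#X=L_0$. For $a\notin H$ the inner product lies in $[-2q^2/b,\,q]$. Dividing by $L_0\ge q^2(q-1)/b$ completes the proof. ∎

### C. Proof of the Lower Bounds in (a) and (b)

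First let $q$ be the power of two in $(L/2,L]$, and put $t=\lceil r\rceil+1$. Take the dual BCH sequences $(\psi(f(x)))_{x\in\mathbb F_q}$, where $f=\sum_{i=1}^ta_ix^{2i-1}$. For large $L$ there are $q^t\ge K$ of them.

The Weil–Carlitz–Uchiyama bound [19] states that $|\sum_x\psi(f(x))|\le(\deg f-1)\sqrt q$ when $f$ has odd degree. So for $M\le\sqrt q/(8t)$, the interference at every matched filter has magnitude at most $1/4$. Condition (3) holds and both tests succeed. This proves (a), and also $M_{\rm mf}\ge c\sqrt L$.

Next let $q$ be the least power of two with $q\ge\max\{L^{1/3},2^{20}\rho\}$. If $q^2>L$ and $L$ is large, then $2^{21}\rho>\sqrt L$. In that case $\Phi\le2^{21}\sqrt L$, and the preceding code suffices.

Otherwise let $b$ be the least power of two with $b\ge q^3/L$. Then $b\le q$ and $L/2<q^3/b\le L$. Lemma 6 provides

$$n=q^4/b\ge qL/2\ge2^{19}K$$

sequences of length $L_0\in[L/4,L]$, with $\epsilon=q/L_0\le4q/L$ and $\mu=2/(q-1)$. Since $n\le q^4$ and $q\ge L^{1/3}$, Lemma 5 applies for large $L$. Any $K$ sequences from $\Omega$ then resolve $\lfloor L/(2400q)\rfloor$ users with margin. This number is at least $c\min\{L^{2/3},L^2/K\}$.

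Taking the better of the two codes proves (b). Both have length at least $L/4$, so their matched filters satisfy the hypothesis of Lemma 2 with $\Gamma=4$. ∎

## V. Decoder Design

### A. Design Strategy

Identify the codes with the edges of a simple bipartite graph. Suppose for the moment that the receiver knows the number of active edges at each vertex. To test the edge $(u,v)$, it takes the count at $u$ and subtracts the counts at all neighbours of $u$ other than $v$. The other edges at $u$ cancel exactly, and all remaining interference is negative. This is one lower-bound step of the counter braids decoder [9]. We use it as a fixed linear filter and show that decision feedback completes the detection of every small active set.

The first endpoint of an edge is always its left vertex, and $u\sim v$ denotes adjacency. Call the edge $(u',v')$ a *successor* of $(u,v)$ if

$$u'\ne u,\qquad v'\ne v,\qquad u\sim v' .$$

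The successors of an edge are exactly the edges that interfere with it. The relation is not symmetric in general, whereas interference under (2) is always mutual.

For an integer $\Delta\ge8$, put

$$h=\lceil\log_2\Delta\rceil+3,\qquad\theta=\tfrac32(1-1/h).$$

**Lemma 7.** *There is an absolute constant $c_1>0$ such that, for $n\ge\Delta^3$, some bipartite graph with $n$ vertices on each side has maximum degree at most $\Delta$, has at least $n\Delta/16$ edges, and has the following property. Every set of $m$ vertices with $1\le m\le c_1n/\Delta^3$ spans fewer than $\theta m$ edges.*

**Proof:** See Appendix D. ∎

**Lemma 8.** *In such a graph, and in each of its subgraphs, every nonempty set $\mathcal S$ of at most $c_1n/(2\Delta^3)$ edges contains an edge with fewer than $h^2$ successors in $\mathcal S$.*

**Proof:** Suppose that every edge of $\mathcal S$ has at least $h^2$ successors in $\mathcal S$. We consider only the endpoints of edges of $\mathcal S$, of which there are at most $c_1n/\Delta^3$.

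Call a right vertex *heavy* if it lies on at least $h$ edges of $\mathcal S$. Call a left vertex $u$ a *hub* if it has $h$ distinct neighbours $v'$, each lying on an edge $(u',v')\in\mathcal S$ with $u'\ne u$. Then:

$$\text{if }(u,v)\in\mathcal S,\text{ then }u\text{ is a hub or has a heavy neighbour other than }v. \tag{6}$$

Indeed, if $u$ has no such heavy neighbour, each right vertex carries fewer than $h$ of the successors of $(u,v)$ in $\mathcal S$. These successors then use more than $h$ right vertices, so $u$ is a hub.

Call the hubs and heavy vertices *branch vertices*. By (6) there is at least one. From each we construct $h$ paths with distinct first edges.

- From a heavy vertex $v$, take $h$ edges $(u,v)\in\mathcal S$. If $u$ is a hub, use the path $v,u$. Otherwise use $v,u,v'$, where $v'\ne v$ is a heavy vertex given by (6).
- From a hub $u$, take the $h$ paths $u,v',u'$ in its definition. If $u'$ is not a hub, apply (6) to $(u',v')$ and extend the path to a heavy vertex $v''\ne v'$.

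Each path joins two branch vertices and has at most two interior vertices.

Let the union of these paths have $m_1$ branch vertices, $m_2$ other vertices and $e$ edges. Let $d$ be the sum of the degrees of its branch vertices, so that $d\ge hm_1$. Every other vertex is interior to one of the paths. It therefore has degree at least two and is adjacent to a branch vertex, which gives $d\ge m_2$. Hence

$$2e\ge d+2m_2\ge\frac3h\,hm_1+\Big(1-\frac3h\Big)m_2+2m_2\ge2\theta(m_1+m_2).$$

This contradicts Lemma 7. ∎

### B. The Code and the Decoder

It remains to weaken each successor and to realize the counts with BPSK sequences. We use Reed–Solomon labels in the manner of Kautz and Singleton [20], followed by Walsh spreading.

An edge has at most $(\Delta-1)^2$ successors, and is a successor of at most that many edges. So we can colour the edges greedily with $2\Delta^2$ colours so that no edge shares its colour with a successor.

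Let $q$ be the power of two in $[8h^3,16h^3)$. Assign distinct polynomials over $\mathbb F_q$ of degree less than $2h$ to the colours. This is possible because $q^{2h}\ge2\Delta^2$. Write $f_e$ for the polynomial of the edge $e$, and put

$$\phi(e,e')=q^{-1}\,\#\{x\in\mathbb F_q:f_e(x)=f_{e'}(x)\}.$$

Then $\phi(e,e)=1$, and $0\le\phi(e,e')\le2h/q\le1/(4h^2)$ when $e'$ is a successor of $e$.

Let $n$ be a power of two, and number the vertices on each side $1,\dots,n$. Let $\boldsymbol\omega(i,a)$, for $1\le i\le n$ and $a\in\mathbb F_q$, be the columns of a Hadamard matrix of order $nq$. For $e=(u,v)$, define the following vectors by concatenation over $x\in\mathbb F_q$:

$$\mathbf C_e=\Big(\boldsymbol\omega(u,f_e(x)),\ \ \boldsymbol\omega(v,f_e(x))\Big)_{x},$$

$$\mathbf D_e=\frac1{nq^2}\Big(\boldsymbol\omega(u,f_e(x)),\ \ -\!\!\sum_{v'\sim u,\ v'\ne v}\!\!\boldsymbol\omega(v',f_e(x))\Big)_{x}. \tag{7}$$

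The code is BPSK and has length $2nq^2$. For $e'=(u',v')$, orthogonality gives

$$\mathbf D_e^\top\mathbf C_{e'}=\phi(e,e')\Big([u'=u]-[v'\sim u,\ v'\ne v]\Big).$$

This equals $1$ if $e'=e$. It equals $-\phi(e,e')$ if $e'$ is a successor of $e$. In all other cases it is zero.

No off-diagonal entry of $\mathbf A$ is positive, so the first half of (3) holds. The edge given by Lemma 8 has statistic at least $1-h^2/(4h^2)=3/4$, so the second half holds as well. The pair therefore resolves

$$M=\lfloor c_1n/(2\Delta^3)\rfloor \tag{8}$$

users with margin.

### C. Proof of Theorem 1(c)

Take $\Delta=\lceil c_2\,\rho\log^6\rho\rceil$. Since $q^2<256h^6=O(\log^6\Delta)$, a sufficiently large absolute constant $c_2$ ensures $\Delta\ge64\rho q^2$. With $c_2$ fixed, $q^2\Delta^3=O(\rho^3\log^{24}\rho)$.

If $L<4q^2\Delta^3$, the claimed bound is zero for small $c$. Otherwise let $n$ be the largest power of two with $2nq^2\le L$. Then

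$$n>L/(4q^2)\ge\Delta^3\qquad\text{and}\qquad n\Delta/16\ge K.$$

Keep exactly $K$ edges of the graph from Lemma 7 and apply (7). By (8), the number of users resolved is at least $\lfloor c_1L/(8q^2\Delta^3)\rfloor$. This proves (c).

Finally, (7) shows that $\|\mathbf D_e\|_\infty$ and $\|\mathbf D_e\|_2^2$ are both at most $\Delta/(nq^2)\le4\Delta/L$. Thus Lemma 2 applies with $\Gamma=4\Delta$, and $\Gamma^2M=O(L)$, as used in Corollary 1. ∎

## VI. Conclusion

With the magnitude test, no decoder design takes CMUD beyond order $\sqrt L$ users. With the signed test, which pre-equalization makes possible, matched filter and MMSE-type decoders reach exactly the order $\Phi(L,K)$. Decoder design then gives a further polynomial gain, and at fixed load the same inexpensive detector resolves a number of users proportional to the number of subcarriers.

The results are asymptotic, and the constants have not been optimized. The codes are designed ones, obtained in part by random choice, and are not those of the WiMAX standard. The exact order of $M_{\rm des}$ at growing load remains open. Our upper bounds also do not cover adaptive rules whose threshold may exceed the single-user response.

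## Appendix A: Proof of Lemma 2

We may assume that $L$ is large and that $\Gamma^2M\log^4L\le L$, since otherwise the claim is trivial. Put $T=L/(\Gamma\log^2L)$, so that $1\le T\le L$. The probability that some $|\xi_{l,k}|$ exceeds $T$ is at most

$$LM\sigma^2/T^2=\sigma^2\Gamma^2ML^{-1}\log^4L.$$

Outside this event, each $\xi_{l,k}$ equals $\tilde\xi_{l,k}=\xi_{l,k}[|\xi_{l,k}|\le T]$. The truncated variables are independent and have mean zero by symmetry. Their variance is at most

$$\int_0^T2t\min\{1,\sigma^2/t^2\}\,dt\le1+2\sigma^2\log L.$$

Fix $\ell$. The terms of $\sum_{l,k}\mathbf D_{l,\ell}\mathbf C_{l,k}\tilde\xi_{l,k}$ are bounded by $\Gamma T/L=\log^{-2}L$. Their total variance is at most $\Gamma M(1+2\sigma^2\log L)/L=O(\log^{-3}L)$. By Bernstein's inequality, the sum has magnitude at least $1/8$ with probability at most $2e^{-c'\log^2L}$, for some $c'>0$.

The Gaussian term $\sum_l\mathbf D_{l,\ell}\zeta_l$ has variance at most $\sigma_0^2\Gamma/L\le\sigma_0^2/\sqrt L$, so it obeys the same bound. A union bound over the $K\le L^r$ values of $\ell$ contributes $O(1/L)$. ∎

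## Appendix B: Proof of Lemma 4

Put $\epsilon=1/M$ and $\mathbf g_i=\mathbf R^{1/2}\mathbf C_i/\|\mathbf R^{1/2}\mathbf C_i\|_2$. Let $G$ be the Gram matrix of these unit vectors. If $G_{ij}>0$, then (2) gives

$$G_{ij}=\sqrt{\mathbf A_{i,j}\mathbf A_{j,i}}\le\tfrac12(\mathbf A_{i,j}+\mathbf A_{j,i}).$$

Hence $G_{ij}\le\epsilon+E_{ij}$ for $i\ne j$, where

$$E_{ij}=\tfrac12\big((\mathbf A_{i,j}-\epsilon)_++(\mathbf A_{j,i}-\epsilon)_+\big),\qquad E_{ii}=0.$$

By (4), $E_{ij}\le1$ and $\sum_{i,j}E_{ij}\le K$. Restrict all matrices to the indices whose row sum in $E$ is at most $2$. There are $n\ge K/2\ge22L$ such indices.

Write $G=P-N$, where $P$ and $N$ are the entrywise positive and negative parts. The bounds on $E$ give

$$\frac1n\sum P_{ij}\le3+\epsilon n,\qquad\frac1n\sum P_{ij}^2\le5+2\epsilon^2n,\qquad\frac1n\sum P_{ij}^3\le9+4\epsilon^3n.$$

Both $G$ and its entrywise cube are positive semidefinite, so each has a nonnegative sum of entries. Therefore

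$$\frac1n\sum N_{ij}\le3+\epsilon n,\qquad\frac1n\sum N_{ij}^3\le9+4\epsilon^3n. \tag{9}$$

Since $G$ has rank at most $L$, we have $n^2\le L\|G\|_F^2$, and hence

$$\frac nL\le5+2\epsilon^2n+\frac1n\sum N_{ij}^2. \tag{10}$$

We bound the last term in two ways.

*First estimate.* Let $\mathbf x\ge0$ be row $i$ of $N$. Then $\|\mathbf x\|_2^2=-\mathbf g_i^\top\sum_jx_j\mathbf g_j$. The symmetric nonnegative matrix $E$ has spectral norm at most $2$, so

$$\|\mathbf x\|_2^4\le\mathbf x^\top G\mathbf x\le3\|\mathbf x\|_2^2+\epsilon\|\mathbf x\|_1^2.$$

It follows that $\|\mathbf x\|_2^2\le3+\sqrt\epsilon\,\|\mathbf x\|_1$. Averaging over $i$ and using (9) gives $\frac1n\sum N_{ij}^2\le6+\epsilon^{3/2}n$. Then (10) yields $n/L\le11+3\epsilon^{3/2}n$. As $n\ge22L$, we obtain $M\le(6L)^{2/3}$.

*Second estimate.* The first estimate implies $\epsilon n\ge3$. By (9) and the Cauchy–Schwarz inequality,

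$$\frac1n\sum N_{ij}^2\le\sqrt{2\epsilon n\,(9+4\epsilon^3n)}\le\sqrt{18\epsilon n}+3\epsilon^2n.$$

Since $5\le n/(4L)$, inequality (10) becomes

$$\frac{3n}{4L}\le5\epsilon^2n+\sqrt{18\epsilon n}.$$

So either $5\epsilon^2\ge1/(4L)$ or $\sqrt{18\epsilon n}\ge n/(2L)$. In the first case $M\le\sqrt{20L}$. In the second, $M\le72L^2/n\le144L^2/K$. ∎

## Appendix C: Proof of Lemma 5

Put $N_{ij}=(-\mathbf g_i^\top\mathbf g_j)_+$. For any index set $\mathcal S$, define

$$J_\delta(\mathcal S)=\{i:(N\mathbf 1_{\mathcal S})_i\ge\delta\}.$$

Throughout, $s=\#\mathcal S$ satisfies $1\le s\le1/(600\epsilon)$.

*Step 1: few codes are masked.* For $\mathbf x\ge0$, expanding $\|\sum_jx_j\mathbf g_j\|_2^2\ge0$ gives

$$\mathbf x^\top N\mathbf x\le\|\mathbf x\|_2^2+\epsilon\|\mathbf x\|_1^2. \tag{11}$$

Suppose that $J_{1/8}(\mathcal S)$ contains a set $Y$ of size $512s$. Take $\mathbf x=\mathbf 1_{\mathcal S}+\frac1{16}\mathbf 1_Y$. The left side of (11) is at least $\frac18\mathbf 1_Y^\top N\mathbf 1_{\mathcal S}\ge8s$. On the right side, $\|\mathbf x\|_2^2\le2s+4s$ and $\epsilon\|\mathbf x\|_1^2=1089\,\epsilon s^2<2s$. This is a contradiction, so

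$$\#J_{1/8}(\mathcal S)<512s. \tag{12}$$

*Step 2: the masked codes lie in one of few sets.* If $\mu s<1/4$, then $J_{1/4}(\mathcal S)$ is empty. Otherwise put

$$m=\lceil256\,\mu s\log n\rceil\le260\,\mu s\log n,\qquad\tau=\frac m{\mu s}\ge256\log n.$$

For a tuple of indices $(j_1,\dots,j_m)$, define

$$X_i=\mu^{-1}\sum_{t=1}^mN_{ij_t},\qquad Z=\{i:X_i\ge3\tau/16\}.$$

Let $\mathcal Z_s$ be the family of sets $Z$ that arise in this way and have size at most $512s$. Then

$$\#\mathcal Z_s\le n^m\le e^{260\mu s\log^2n}\le2^s.$$

Now draw $j_1,\dots,j_m$ independently and uniformly from $\mathcal S$. Each $X_i$ is a sum of independent variables in $[0,1]$, with mean $\tau(N\mathbf 1_{\mathcal S})_i$. Chernoff's bounds give

$$\Pr(i\notin Z)\le e^{-\tau/128}\ \text{ for }i\in J_{1/4}(\mathcal S),\qquad\Pr(i\in Z)\le e^{-\tau/96}\ \text{ for }i\notin J_{1/8}(\mathcal S).$$

Both probabilities are at most $n^{-2}$. Hence some tuple satisfies $J_{1/4}(\mathcal S)\subseteq Z\subseteq J_{1/8}(\mathcal S)$. By (12), this $Z$ belongs to $\mathcal Z_s$.

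*Step 3: a random subcode.* Put each index in $\Omega$ independently with probability $2^{-18}$. For $Z\in\mathcal Z_s$ and $k=\lceil s/2\rceil$,

$$\Pr\big(\#(Z\cap\Omega)\ge k\big)\le\Big(\frac{512\,e\,s\,2^{-18}}k\Big)^k\le\Big(\frac e{256}\Big)^k\le8^{-s}.$$

The sum over all $s$ and all $Z\in\mathcal Z_s$ is at most $\sum_{s\ge1}4^{-s}=1/3$. Also $\#\Omega\ge2^{-19}n$ with probability tending to one. So there is an $\Omega$ of at least this size such that $\#(Z\cap\Omega)<s/2$ for all $s$ and all $Z\in\mathcal Z_s$.

Let $\mathcal S\subseteq\Omega$. By Step 2, fewer than half of its members lie in $J_{1/4}(\mathcal S)$. Every other member $i$ satisfies $\sum_{j\in\mathcal S}\mathbf g_i^\top\mathbf g_j\ge1-(N\mathbf 1_{\mathcal S})_i>3/4$. ∎

## Appendix D: Proof of Lemma 7

Include each of the $n^2$ possible edges independently with probability $p=\Delta/(8n)$. Since $h\ge6$ and $h-3\ge\log_2\Delta$,

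$$\theta-1\ge\frac14,\qquad\frac\theta{\theta-1}=3+\frac6{h-3},\qquad\Delta^{\theta/(\theta-1)}\le64\Delta^3.$$

A set of $m$ vertices contains at most $m^2/4$ possible edges. For $m\le c_1n/\Delta^3$ with $c_1\le1/64$, the probability that it spans at least $\theta m$ edges is at most $(emp/4)^{\theta m}\le(m\Delta/n)^{\theta m}$. The probability that some set of size $m$ does so is therefore at most

$$\Big(\frac{2en}m\Big)^m\Big(\frac{m\Delta}n\Big)^{\theta m}=\Big[2e\Big(\frac{m\Delta^{\theta/(\theta-1)}}n\Big)^{\theta-1}\Big]^m\le\big(2e(64c_1)^{1/4}\big)^m.$$

Choose $c_1$ so that the last expression is at most $100^{-m}$. The required sparsity property then fails with probability at most $1/99$.

Next delete every edge that has an endpoint of degree greater than $\Delta$. Given that an edge is present, the expected number of other edges at each of its endpoints is at most $\Delta/8$. By Markov's inequality it is deleted with probability at most $1/4$. The expected number of deleted edges is thus at most $n\Delta/32$, and more than $n\Delta/20$ are deleted with probability at most $5/8$.

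By Chebyshev's inequality, the original graph has fewer than $0.9\,n\Delta/8$ edges with probability at most $800/(n\Delta)<1/5$.

The three failure probabilities sum to less than one. When none of the failures occurs, at least $0.9\,n\Delta/8-n\Delta/20=n\Delta/16$ edges remain, and the graph has all the required properties. ∎

## References

[1] M. M. Hyder, "Multiuser detection for random access bandwidth request in WiMAX," arXiv:1506.08478, 2015.

[2] A. K. Fletcher, S. Rangan and V. K. Goyal, "On-off random access channels: A compressed sensing framework," arXiv:0903.1022, 2009.

[3] Y. Xie, Y. C. Eldar and A. Goldsmith, "Reduced-dimension multiuser detection," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[5] K. Schnass and P. Vandergheynst, "Dictionary preconditioning for greedy algorithms," *IEEE Trans. Signal Process.*, vol. 56, 2008.

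[6] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[7] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, vol. 7, 2008.

[8] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[9] Y. Lu, A. Montanari, B. Prabhakar, S. Dharmapurikar and A. Kabbani, "Counter braids: A novel counter architecture for per-flow measurement," *Proc. ACM SIGMETRICS*, 2008.

[10] S.-C. Chang and E. J. Weldon, "Coding for T-user multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[11] V. M. Sidelnikov, "On mutual correlation of sequences," *Soviet Math. Dokl.*, vol. 12, 1971.

[12] I. Balla, preprint on spherical codes with small maximal inner product and Tietäväinen's conjecture (cited from memory).

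[13] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[14] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," *Math. Program.*, vol. 127, 2011.

[15] V. I. Levenshtein, "Universal bounds for codes and designs," in *Handbook of Coding Theory*, Elsevier, 1998.

[16] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[17] S. Mattheus and J. Verstraete, "The asymptotics of $r(4,t)$," *Ann. of Math.*, vol. 199, 2024.

[18] R. Calderbank and W. M. Kantor, "The geometry of two-weight codes," *Bull. London Math. Soc.*, vol. 18, 1986.

[19] L. Carlitz and S. Uchiyama, "Bounds for exponential sums," *Duke Math. J.*, vol. 24, 1957.

[20] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, vol. 10, 1964.
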